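# CONVEX DUALITY ON NON-ARCHIMEDEAN FIELDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K$ be a Cauchy complete non-Archimedean ordered field with Archimedean skeleton group, and let $E$ be a vector space over $K$ of dimension at least three. We prove that every $K$-valued sublinear function on $E$ dominates a linear one if and only if $K$ is not separable and the dimension of $E$ is at most countable. The same condition is necessary and sufficient for every convex function on an open convex subset of $E$ to be the supremum of its affine minorants. Thus these forms of the Hahn–Banach and Fenchel–Moreau theorems hold in countable dimension over every such field containing $\mathbb R$, with no smoothness or definability assumption. This includes the Levi-Civita field, on which we construct a convex function with no supporting line at any point. As an application, over a non-separable $K$, a convex program with finitely many constraints has no duality gap, provided that its optimal value exists for all small perturbations of the right-hand sides.

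## 1. INTRODUCTION

We begin with the notation needed to compare orders of magnitude in an ordered field.

**Definition 1.1** ($\sim$, $\approx$, st). We write $x\sim y$ if each of $|x|,|y|$ is at most an integer multiple of the other. An element $x$ is *at most finite* if $|x|\le n$ for some positive integer $n$, and *infinitely small* if $|x|<1/n$ for all such $n$. For $y\neq0$, the relation $x\approx y$ means that $(x-y)/y$ is infinitely small. If $x$ is at most finite, its *standard part* is the real number $\operatorname{st}(x)=\sup\{r\in\mathbb Q:r<x\}$.

The $\sim$-classes of nonzero elements form the skeleton group $G$, and the class map $\lambda$ is a valuation. In what follows, $K$ is a non-Archimedean ordered field in which Cauchy sequences converge and for which $G$ is a subgroup of $\mathbb R$. We fix an infinitely small $d>0$, so that $d^n\to0$. The real number $\|x\|=e^{-\lambda(x)}$, with $\|0\|=0$, defines an ultrametric absolute value that induces the order topology. Note that $|x|\le|y|$ implies $\|x\|\le\|y\|$.

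The fields studied by Shamseddine and Zeidan [12] are those $K$ that contain $\mathbb R$. None of them is separable, since the intervals $(r,r+d)$, $r\in\mathbb R$, are pairwise disjoint. The main example is the Levi-Civita field $\mathcal R$. It consists of the real series $x=\sum_{q\in\mathbb Q}x[q]d^q$ that have finitely many terms below each bound on the exponent. Allowing only real algebraic coefficients gives a separable real closed field $K$.

In [12], a differentiable function of one variable is shown to be convex exactly when it lies above its tangent lines, and its minimizers are then characterized by a first order condition. Smooth constrained problems are treated in [13]. Over $\mathbb R$, convex optimization needs no derivatives, because the Hahn–Banach theorem supplies affine minorants and Lagrange multipliers [10]. We ask whether it supplies them over $K$.

The usual proof is unavailable. For maps into an ordered real vector space, the Hahn–Banach extension property is equivalent to the least upper bound property [3, 6, 14], and Example 2.2 shows that extension fails on $K^2$. Earlier positive results avoid this obstacle in several ways. Gritzmann and Klee [4] work over Archimedean fields. Robson [9] allows any ordered field, but his separating functionals take values in a real spectrum. Aschenbrenner and Fischer [2] restrict to definable objects in definably complete structures, and Kebiche and Giordano [7] to maps given by nets of classical maps. The ultrametric extension theorems of Ingleton [5], and those for spaces of countable type [8, 11], bound $\|\ell(x)\|$. They control only the order of magnitude of $\ell(x)$ and do not give an inequality $\ell\le p$ in $K$.

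In this paper, we determine when such inequalities can be obtained for arbitrary convex functions. Theorem 4.1 shows that, if $K$ is not separable and $\dim E$ is at most countable, then every convex function on an open convex subset of $E$ is a supremum of affine functions, and every sublinear function on $E$ is a supremum of linear ones. If $\dim E\ge3$ and either hypothesis fails, some sublinear function has no linear minorant at all. Spherical completeness plays no part in this criterion. Theorem 5.1 then gives Lagrange duality, and a necessary and sufficient optimality condition, for nonsmooth convex programs over non-separable $K$ whose perturbed optimal values exist.

The proof does not extend a single functional. It extends a finite list of functionals, each of which approximates the slopes of the function on some open set, with an error infinitely smaller than the spread of the list. The mean of the list is the functional we want. Two ideas are borrowed. The view of the Hahn–Banach theorem as a linear selection problem is Ioffe's [6]. The choice of an almost shortest vector in a coset comes from the construction of $t$-orthogonal bases [8, 11].

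**Remark 1.2.** From the theory of valued fields we use only that a finite-dimensional seminormed space over a complete valued field is complete [11, Chapter 3]. Suprema and infima of subsets of $K$ are taken in $K$, so their existence is part of any assertion that involves them.

## 2. CONVEX FUNCTIONS AND SUPPORTING LINES

In this section, we fix the terminology and give two examples that show why the real arguments do not carry over.

**Definition 2.1.** A subset of a $K$-vector space $E$ is *open* if it meets every finite-dimensional subspace in an open set. Convex sets and convex $K$-valued functions are defined using all weights $t\in[0,1]\subset K$. A function $p:E\to K$ is *sublinear* if $p(x+y)\le p(x)+p(y)$ and $p(tx)=tp(x)$ for all $t\ge0$ in $K$.

On $K^n$ this is the product topology. Let $f$ be convex on an open convex set $\Omega\subset E$. Then $f$ is continuous on each finite-dimensional section of $\Omega$. Indeed, on a small cube $x+C$ centered at $x$, the function is bounded above by its largest value $M$ at a vertex. Convexity then gives $|f(x+th)-f(x)|\le t(M-f(x))$ for $h\in C$ and $0\le t\le1$.

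For $t>0$ we write
$$Q(x,u,t)=\frac{f(x+tu)-f(x)}{t}.$$
As over $\mathbb R$, slopes of successive chords are nondecreasing:
$$Q(x,u,t)\le Q(x+tu,u,h)\qquad(t,h>0).\tag{2.1}$$

Our first example shows that a dominated functional need not have a dominated extension.

**Example 2.2.** Choose infinitely small $\epsilon_n>0$ with $\epsilon_{n+1}\ge2\epsilon_n$, such that every infinitely small element is less than some $\epsilon_n$. If $G$ has a least positive element $\lambda(a)$, with $a>0$, take $\epsilon_n=2^na$. Otherwise let $\lambda(\epsilon_n)$ decrease strictly to $0$. Put
$$p_0(s,t)=\sup_{n\ge1}\ \max\{sd^n+t/n,\ sd^n+t\epsilon_n\}.$$
For $t\ne0$ the sequence of maxima is eventually decreasing, since $d^n\to0$. Hence the supremum is attained. For $t=0$ it equals $\max\{sd,0\}$. Thus $p_0$ is a sublinear function on $K^2$, and
$$0\le p_0(s',t)-p_0(s,t)\le d\,(s'-s)\qquad(s\le s').\tag{2.2}$$

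Considering $n\le k$ and $n>k$ separately, we find that $p_0(-d^{-k},1)\le1/k$ and $p_0(-d^{-k},-1)\le-\epsilon_k$. No element of $K$ lies in all the intervals $[\epsilon_k,1/k]$. Therefore
$$\text{no }m\in K\text{ satisfies }mt\le p_0(s,t)\text{ for all }s\le0\text{ and all }t.\tag{2.3}$$
In particular, the zero functional on the line $t=0$ is dominated by $p_0$ but has no dominated linear extension.

One might instead look for a point of differentiability and use the tangent there. Such points exist for definable functions on Cauchy complete fields with a weakly o-minimal theory [1]. The next example shows that convexity does not provide them. Its change of exponents is modeled on [12, Example 2.3].

**Example 2.3.** *There is a strictly convex Lipschitz function $F:(-1,1)\to\mathcal R$ that has no supporting line at any point.*

By Cantor's theorem on countable dense orders, there is an increasing bijection $\theta$ from the nonnegative rationals onto the dyadic rationals in $[0,1)$. The numbers $\gamma_k=1-3^{-k}$, $k\ge1$, are not in its range. In the field of all real Hahn series with rational exponents, put
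$$g(x)=\sum_q x[q]d^{\theta(q)},\qquad \Lambda=\sum_kd^{\gamma_k},\qquad \Lambda_q=\sum_{\gamma_k<\theta(q)}d^{\gamma_k}.$$
For $x\in(-1,1)\subset\mathcal R$, define
$$F(x)=\sum_{q<r}x[q]x[r]d^{\theta(q)+r}+\frac12\sum_qx[q]^2d^{\theta(q)+q}+\sum_qx[q]d^q\Lambda_q .$$
Each $\Lambda_q$ is a finite sum, so only finitely many terms have exponent below a given bound. Thus $F(x)\in\mathcal R$.

Expanding, we find that $F(x+h)-F(x)-(g(x)+\Lambda)h$ equals
$$\frac12\sum_qh[q]^2d^{\theta(q)+q}+\sum_{q<r}h[q]\Big((x[r]+h[r])d^{\theta(q)+r}-x[r]d^{\theta(r)+q}\Big)-\sum_qh[q]d^q(\Lambda-\Lambda_q).$$
Let $h\ne0$ have leading exponent $a$. Every term except $\frac12h[a]^2d^{\theta(a)+a}$ has exponent greater than $\theta(a)+a$. Hence
$$F(x+h)-F(x)-(g(x)+\Lambda)h\approx\tfrac12h[a]^2d^{\theta(a)+a}>0.\tag{2.4}$$
So $F$ has, at every point, a strictly supporting line with slope in the larger field, and $F$ is strictly convex. By (2.4), the standard parts of its difference quotients lie in $[-1,1]$.

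Suppose that $c\in\mathcal R$ is the slope of a supporting line at $x$. Taking $h=\pm d^a$ in (2.4) gives $|c-g(x)-\Lambda|\le d^{\theta(a)}$ for all large $a$. Thus $c$ and $g(x)+\Lambda$ have the same coefficients at all exponents below $1$. It follows that $c[\gamma_k]=1$ for every $k$, which is impossible in $\mathcal R$.

## 3. SLOPES AND LINEAR SELECTIONS

In this section, $K$ is not separable and $f$ is convex on an open convex set $\Omega\subset E$. All open sets considered are nonempty subsets of $\Omega$. We construct a linear functional that lies between slopes of $f$ in every direction of a given subspace of countable dimension.

**Definition 3.1.** For an open set $W$, a vector $u\in E$ and $c\in K$, let
$$S(W,u)=\{Q(x,u,t):t>0,\ x\in W,\ x+tu\in W\},$$
$$\omega_W(u,c)=\sup\{\|\sigma-c\|:\sigma\in S(W,u)\}\in[0,\infty].$$

The set $S(W,u)$ is nonempty, and it can only decrease when $W$ does.

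**Lemma 3.2.** *The following hold.*

1. *$S(W,au)=aS(W,u)$ for all $a\in K$.*
2. *Each element of $S(W,u+v)$ lies between two elements of $S(W,u)+S(W,v)$. Consequently,*
$$\omega_W(u+v,c+c')\le\max\{\omega_W(u,c),\omega_W(v,c')\}.\tag{3.1}$$
3. *Let $x\in W$, $h>0$ and $x\pm hu\in\Omega$. If $\alpha<Q(x-hu,u,h)$ and $Q(x,u,h)<\beta$, then $S(W',u)\subset(\alpha,\beta)$ for some open $W'\subset W$.*

*Proof.* Part (1) follows by rescaling $t$ and, if $a<0$, exchanging the ends of the chord.

For (2), let $\sigma=Q(x,u+v,t)\in S(W,u+v)$ and $y=x+t(u+v)$. For small $h>0$, the points $y+hu$ and $y+hu+hv$ lie in $W$. By (2.1),
$$\sigma\le Q(y,u+v,h)=Q(y,u,h)+Q(y+hu,v,h).$$
Applying this to $-u$ and $-v$ gives the lower bound.

For (3), let $W'$ be the set of all points of $W$ that satisfy the hypotheses on $x$, with the same $h$. It is open. If $y$ and $y+tu$ belong to $W'$, then
$$\alpha<Q(y-hu,u,h)\le Q(y,u,t)\le Q(y+tu,u,h)<\beta.\qquad\square$$

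Non-separability enters only through the next lemma.

**Lemma 3.3.** *Suppose that $S(W,u)$ has an element greater (resp. less) than $c$. Then there are an open $W'\subset W$ and $c'\in S(W',u)$ such that $c'>c$ (resp. $c'<c$) and*
$$\omega_{W'}(u,c')<\|c'-c\|.$$

*Proof.* By Lemma 3.2(1), it suffices to treat the first case. Let $Q(x,u,t)>c$, with $y=x+tu\in W$. Choose $b>0$ such that $y+su\in W$ for $0\le s\le b$. For a nondegenerate interval $J\subset[0,b]$, let $T(J)$ be the set of slopes of chords of $s\mapsto f(y+su)$ over $J$. All these slopes exceed $c$.

We claim that every nondecreasing function $\chi:T(J)\to\mathbb R$ is constant on $T(J')$ for some nondegenerate subinterval $J'$ of $J$. Being a non-separable metric space, $K$ contains uncountably many pairwise disjoint open intervals. Every open interval is order isomorphic to $K$, so $J$ contains such a family $(J_i)$. If $\chi$ were nonconstant on every $T(J_i)$, we could choose a rational strictly between two of its values on each. By (2.1) these rationals would be distinct, which is impossible.

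Apply the claim first to $\chi(\sigma)=\|\sigma-c\|$. On the resulting interval, fix a slope $\sigma_0$ and apply the claim to $\chi(\sigma)=\operatorname{st}((\sigma-c)/(\sigma_0-c))$. We obtain a closed interval whose two halves have slopes $\sigma_1\le\sigma_2$ with $\sigma_1-c\approx\sigma_2-c$.

Put $\kappa=d(\sigma_1-c)$. By Lemma 3.2(3), there is an open $W'\subset W$ with $S(W',u)\subset(\sigma_1-\kappa,\sigma_2+\kappa)$. The length of this interval is infinitely smaller than $\sigma_1-c$. Hence any $c'\in S(W',u)$ has the required properties. $\square$

**Corollary 3.4** (Splitting). *Let $W$ be open, let $u\in E$, and let $\mu>0$ be real. Then there are open sets $W^+,W^-\subset W$ and elements $c^\pm\in S(W^\pm,u)$ such that*
$$\omega_{W^\pm}(u,c^\pm)<\max\{\mu,\|c^+-c^-\|\}.$$

*Proof.* If $S(W,u)$ has three distinct elements, let $c$ be the middle one and apply Lemma 3.3 on both sides. Since $c^-<c<c^+$, we have $\|c^\pm-c\|\le\|c^+-c^-\|$.

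Otherwise, among three successive chords of equal length in $W$ in the direction $u$, two adjacent ones have the same slope. Lemma 3.2(3) then gives an open set $W^+=W^-$ whose slopes lie in an arbitrarily short interval. $\square$

**Definition 3.5** (Frames). Let $U$ be open and let $V\subset E$ be a finite-dimensional subspace. Consider a finite list $(W_j,\ell_j)_{j=1}^m$ of open sets $W_j\subset U$ and linear functionals $\ell_j:V\to K$, with repetitions allowed. Its *mean* is $\frac1m\sum_j\ell_j$, and its *spread* is the ultrametric seminorm
$$s(v)=\max_{i,j}\|\ell_i(v)-\ell_j(v)\|.$$
The list is a *frame over $V$* if there is a real $\rho\in(0,1)$ such that
$$\omega_{W_j}(v,\ell_j(v))\le\rho\,s(v)\qquad\text{for all }j\text{ and all }v\in V.\tag{3.2}$$

**Lemma 3.6.** *If $\ell$ is the mean of a frame over $V$, then $\ell(v)$ lies between two elements of $S(U,v)$ for every $v\in V$.*

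*Proof.* Choose $j$ with $\ell_j(v)$ largest. Then $\ell_j(v)-\ell(v)$ is the average of the nonnegative numbers $\ell_j(v)-\ell_i(v)$. So it is nonnegative, and $\|\ell_j(v)-\ell(v)\|=s(v)$.

Let $\sigma\in S(W_j,v)$. If $s(v)>0$, then (3.2) gives $\sigma>\ell(v)$. If $s(v)=0$, it gives $\sigma=\ell(v)$. Replacing $v$ by $-v$ gives the lower bound. $\square$

The following result takes the place of the one-step extension in the real Hahn–Banach theorem.

**Proposition 3.7** (Extension of Frames). *Let a frame over $V$ be given and let $u_0\notin V$. Then there is a frame over $V+Ku_0$ whose mean extends the mean of the given frame.*

*Proof.* We first give a sufficient condition. Suppose that we have chosen $u\in u_0+V$, open sets $W_j^\pm\subset W_j$, and numbers $c_j^\pm\in K$. Let $\ell_j^\pm$ be the linear extension of $\ell_j$ with $\ell_j^\pm(u)=c_j^\pm$. The mean of the list of these $2m$ pairs extends the old mean, and its spread $s'$ extends $s$. Put
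$$\eta=\max_{j,\pm}\omega_{W_j^\pm}(u,c_j^\pm),\qquad \Delta=\max_j\|c_j^+-c_j^-\|,\qquad \delta=\inf_{v\in V}s'(u+v).$$
Since $\ell_j^+-\ell_j^-$ vanishes on $V$, we have $\delta\ge\Delta$.

The new list is a frame provided that
$$\eta<\delta\qquad\text{and}\qquad\rho\,s'(u)<\delta.\tag{3.3}$$
Indeed, $s(v)\le\max\{s'(u),s'(u+v)\}$ for $v\in V$, so (3.1) and (3.2) give
$$\omega_{W_j^\pm}\big(u+v,\ell_j^\pm(u+v)\big)\le\max\{\eta,\rho s(v)\}\le\rho's'(u+v),$$
where $\rho'=\max\{\eta/\delta,\ \rho s'(u)/\delta,\ \rho\}<1$. Homogeneity and (3.2) extend this to all of $V+Ku_0$.

A *shrinking* is a list $\mathbf W=(W_1',\dots,W_m')$ of open sets with $W_j'\subset W_j$. We compare shrinkings by componentwise inclusion. Let $D(\mathbf W,u)$ be the diameter of $\bigcup_jS(W_j',u)$ with respect to $\|\cdot\|$. By Lemma 3.2, $D(\mathbf W,\cdot)$ is an ultrametric seminorm, possibly with infinite values. By (3.2), it equals $s$ on $V$. Define
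$$\mu(\mathbf W)=\inf\{D(\mathbf W',u):\mathbf W'\subset\mathbf W,\ u\in u_0+V\}.$$
This number is finite by Lemma 3.2(3). There are two cases.

*Case 1: $\mu=\mu(\mathbf W)>0$ for some shrinking $\mathbf W$.* Choose $\mathbf W'\subset\mathbf W$ and $u\in u_0+V$ such that $M=D(\mathbf W',u)$ satisfies $\mu\le M<\mu/\rho$. Apply Corollary 3.4 to each set of $\mathbf W'$ to obtain $W_j^\pm$ and $c_j^\pm$. Then
$$\eta<\max\{\mu,\Delta\},\qquad \rho s'(u)\le\rho M<\mu.$$
Since $\delta\ge\Delta$, condition (3.3) will follow once we show that $\delta\ge\mu$.

Suppose instead that $s'(u+v)<\mu$ for some $v\in V$. Then $\Delta<\mu$, and hence $\eta<\mu$. Also $s(v)\le\max\{s'(u),s'(u+v)\}\le M$. Therefore, for every $j$,
$$\omega_{W_j^+}\big(u+v,\ell_j^+(u+v)\big)\le\max\{\eta,\rho M\}<\mu.$$
The numbers $\ell_j^+(u+v)$ are within $s'(u+v)<\mu$ of one another. It follows that $D((W_j^+)_j,u+v)<\mu$, contrary to the definition of $\mu$.

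*Case 2: $\mu(\mathbf W)=0$ for every shrinking $\mathbf W$.* Choose successively $\mathbf W^1\supset\mathbf W^2\supset\cdots$ and $u_k\in u_0+V$ with $D(\mathbf W^k,u_k)\le1/k$. For $l\ge k\ge 1$,
$$s(u_l-u_k)=D(\mathbf W^l,u_l-u_k)\le1/k.$$
By Remark 1.2, there is $u\in u_0+V$ with $s(u-u_k)\le1/k$ for all $k\ge1$. Thus $D(\mathbf W^k,u)\le1/k$. The sets $\bigcup_jS(W_j^k,u)$ are nested and $K$ is complete, so there is $c\in K$ with
$$\omega_{W_j^k}(u,c)\le1/k\qquad\text{for all }j,k.$$

If $S(W_j,u)=\{c\}$ for every $j$, keep the sets $W_j$ and extend each $\ell_j$ by $\ell_j(u)=c$. For $a\in K$ and $v\in V$, the spread at $au+v$ is $s(v)$, and the error there is at most $\rho s(v)$ by (3.1). So this is the required frame.

Otherwise, say $S(W_1,u)\ne\{c\}$. Lemma 3.3 gives $W_1^+\subset W_1$ and $c_1^+$ with $\omega_{W_1^+}(u,c_1^+)<\|c_1^+-c\|$. Choose $k$ with $1/k<\|c_1^+-c\|$. For each of the other $2m-1$ pairs, take $W_j^\pm=W_j^k$ and $c_j^\pm=c$. Then $\eta<\Delta=s'(u)=\delta$, and (3.3) holds. $\square$

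**Theorem 3.8** (Linear Selection). *Let $K$ be non-separable, let $f$ be convex on an open convex set $\Omega\subset E$, and let $U\subset\Omega$ be nonempty and open. Let $E_0\subset E$ be a subspace of at most countable dimension. Then there is a linear $\ell:E_0\to K$ such that, for every $u\in E_0$, there are $\sigma,\sigma'\in S(U,u)$ with $\sigma\le\ell(u)\le\sigma'$.*

*Proof.* The single pair $(U,0)$ is a frame over $\{0\}$. Apply Proposition 3.7 successively to the vectors of a basis of $E_0$. The means extend one another and so define $\ell$. Lemma 3.6 gives the conclusion. $\square$

Lemma 3.3 also shows that Example 2.3 depends on the failure of spherical completeness in $\mathcal R$.

**Proposition 3.9.** *Let $K$ be non-separable, and suppose that every nested sequence of closed balls in $K$ has a common point. Then every convex function on an open interval has a supporting line at a dense set of points.*

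*Proof.* Let $W_0$ be an open subinterval, and write $S(W)=S(W,1)$. If $f$ is affine on a subinterval of $W_0$, it has a supporting line there. Otherwise $S(W)$ has no largest or smallest element for any open $W\subset W_0$.

Given $W_k$, choose $c_0\in S(W_k)$. Apply Lemma 3.3 above $c_0$ to obtain $W'$ and $c'$. Apply it again inside $W'$, below $c'$, to obtain $W''$ and $c''$. Then
$$r=\omega_{W''}(1,c'')<\|c'-c''\|<\|c'-c_0\|.$$
The closed ball $B_k$ of radius $r$ about $c''$ contains $S(W'')$ and lies between $c_0$ and $c'$. Let $W_{k+1}$ be an open interval of length less than $d^k$ whose closure is in $W''$.

The balls $B_k$ are nested, so they have a common point $c$. The intervals $W_k$ have a common point $x$. Let $y>x$, and let $b_k$ be the right endpoint of $W_k$. By (2.1), $c\le(f(y)-f(b_k))/(y-b_k)$ for large $k$. In the limit, $f(y)\ge f(x)+c(y-x)$. The case $y<x$ is symmetric. $\square$

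## 4. THE HAHN–BANACH AND FENCHEL–MOREAU THEOREMS

**Theorem 4.1** (Necessary and Sufficient Conditions for Duality). *Let $K$ be a Cauchy complete non-Archimedean ordered field with Archimedean skeleton group, and let $E$ be a $K$-vector space. Each of the following statements implies the next. If $\dim E\ge3$, all four are equivalent.*

1. *$K$ is not separable and $\dim E$ is at most countable.*
2. *For every convex $f$ on an open convex $\Omega\subset E$, every $x_0\in\Omega$ and every $\epsilon>0$ in $K$, there is an affine $a:E\to K$ with $a\le f$ on $\Omega$ and $a(x_0)\ge f(x_0)-\epsilon$.*
3. *Every sublinear function on $E$ is the pointwise supremum of the linear functionals that it dominates.*
4. *Every sublinear function on $E$ dominates some linear functional.*

*Proof.* Assume (1). To prove (2), we may suppose that $x_0=0$ and $f(0)=0$. The set
$$U=\{z\in\Omega:2z\in\Omega,\ f(2z)-2f(z)<\epsilon\}$$
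is open and contains $0$. Let $\ell$ be given by Theorem 3.8, and let $u\in\Omega$. There is a chord with endpoint $z=x+tu\in U$ such that $\ell(u)\le Q(x,u,t)$. The point $z+u/2$ is the midpoint of $2z$ and $u$, so (2.1) gives
$$\ell(u)\le Q(z,u,\tfrac12)\le f(u)+f(2z)-2f(z)<f(u)+\epsilon .$$
Thus $a=\ell-\epsilon$ is as required.

Assume (2), and apply it to a sublinear $p$. Write $a=\ell+c$ with $\ell$ linear. From $a(tx)\le p(tx)$ for arbitrarily large $t$, we get $\ell\le p$. Since $c\le p(0)=0$, we also have $\ell(x_0)\ge p(x_0)-\epsilon$. This proves (3), which clearly implies (4).

Finally, if (4) fails on a quotient of $E$, then it fails on $E$: compose the sublinear function with the quotient map. So, for $\dim E\ge3$, Propositions 4.2 and 4.3 below show that (4) implies (1). $\square$

**Proposition 4.2.** *Over every $K$, there is a sublinear function on a space of dimension $\aleph_1$ that dominates no linear functional.*

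*Proof.* We first check that $K$ contains no strictly increasing sequence $(x_\alpha)_{\alpha<\omega_1}$. Recall that monotone $\omega_1$-sequences of reals are eventually constant. For such a sequence $(x_\alpha)$, the numbers $\|x_\beta-x_\alpha\|$, $\beta>\alpha$, would have an eventual value $r_\alpha>0$. The $r_\alpha$ are nonincreasing, so they would equal some $\|a\|$, with $a>0$, for all $\alpha\ge\alpha_0$. The reals $\operatorname{st}((x_\beta-x_{\alpha_0})/a)$ would then be constant from some $\alpha_1\ge\alpha_0$ on. This gives $r_{\alpha_1}<\|a\|$, a contradiction.

Let $\chi_\alpha$ and $e_\alpha$ be the indicator functions of $[0,\alpha)$ and $\{\alpha\}$ on $\omega_1$. Let $A$ be the $K$-span of the $\chi_\alpha$, and $B$ the span of the $e_\alpha$, for $\alpha<\omega_1$. Each $\phi\in A$ takes finitely many values; let $M(\phi)$ be the largest. With $p_0$ as in Example 2.2, define
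$$p(\phi,\psi)=M(\phi)+\sum_{\alpha<\omega_1}p_0\big(\phi(\alpha)-M(\phi),\psi(\alpha)\big)$$
on $A\times B$. The terms with $\psi(\alpha)=0$ vanish, so the sum is finite.

For a finite set $I\subset\omega_1$, the expression $M+\sum_{\alpha\in I}p_0(\phi(\alpha)-M,\psi(\alpha))$ is sublinear in $(M,\phi,\psi)$. It is nondecreasing in $M$ by (2.2), because $|I|d<1$. Since $M(\phi)$ is sublinear, so is $p$.

Suppose that $\ell\le p$ is linear. For $\phi\le0$ we have $\ell(\phi,0)\le M(\phi)\le0$. Hence $\ell(\chi_\alpha,0)$ is nondecreasing in $\alpha$. It is not strictly increasing and $e_\alpha=\chi_{\alpha+1}-\chi_\alpha$, so $\ell(e_\alpha,0)=0$ for some $\alpha$. Put $m=\ell(0,e_\alpha)$. For $s\le0$ and all $t$,
$$mt=\ell(se_\alpha,te_\alpha)\le p(se_\alpha,te_\alpha)=p_0(s,t),$$
which contradicts (2.3). $\square$

**Proposition 4.3.** *If $K$ is separable, there is a sublinear function on $K^3$ that dominates no linear functional.*

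*Proof.* Let $K_0$ be a countable dense subfield. The standard parts of the at most finite elements of $K$ form a countable field $k\subset\mathbb R$. Choose reals $\bar\xi_1,\bar\xi_2,\bar\xi_3$ such that $1,\bar\xi_1,\bar\xi_2,\bar\xi_3$ are linearly independent over $k$. Take an ordered field $L\supset K$, for instance an ultrapower, containing elements $\xi_i$ with $\operatorname{st}(\xi_i)=\bar\xi_i$.

For a vector $w$, write $|w|$ for the largest absolute value of a coordinate. If $b\in K^3$ is nonzero, dividing by $|b|$ and taking standard parts shows that $b_1\xi_1+b_2\xi_2+b_3\sim|b|$. Define
$$\pi w=(w_1-\xi_1w_3,\ w_2-\xi_2w_3)\in L^2\qquad(w\in K^3).$$
Since $\det(\pi w,\pi z)=(w\times z)\cdot(\xi_1,\xi_2,1)$, we have
$$|\pi w|\sim|w|,\qquad\det(\pi w,\pi z)\sim|w\times z|.\tag{4.1}$$

For a convex polygon $P\subset[-1,1]^2\subset L^2$, put
$$p_P(w)=\xi_3w_3+\max_{a\in P}a\cdot\pi w.$$
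Say that a nonzero $w\in K_0^3$ is *settled* in $P$ if $\pi w$ is an outer normal of an edge and $p_P(w)\in K_0$. Call $P$ *admissible* if it has no acute angle and each edge $[v,v']$ has $|v-v'|\sim1$ and an outer normal $\pi w$ with $w$ settled. The square $[-1,1]^2$ is admissible.

We claim that, for admissible $P$ and nonzero $w\in K_0^3$, there is an admissible $P'\subset P$ in which $w$ is settled and which retains a segment of every edge of $P$.

If $\pi w$ is an outer normal of an edge, then by (4.1) the vector $w$ is a positive $K_0$-multiple of a settled vector, and $P'=P$ will do. Otherwise $a\cdot\pi w$ is maximized at a single vertex $v$. Number its neighbors $v_1,v_2$ so that $h_i=(v-v_i)\cdot\pi w$ satisfy $0<h_1\le h_2$. Let $w'$ be a settled vector belonging to the edge $[v,v_1]$, and write $w=tw'+z$ with $t\in K_0$ and $z\cdot w'=0$. The vector $v-v_1$ is orthogonal to $\pi w'$, and $|v-v_1|\sim1$. So (4.1) gives
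$$h_1=(v-v_1)\cdot\pi z\sim\frac{|w'\times z|}{|w'|}\sim|z|.$$

Put $A=\xi_3z_3+v\cdot\pi z$. Then $A/h_1$ is at most finite and $|z|/h_1\sim1$. Hence there is a rational $r$ for which $h=A-r|z|$ lies between $h_1/3$ and $2h_1/3$. Let
$$P'=\{a\in P:a\cdot\pi w\le v\cdot\pi w-h\}.$$
This cuts off only the vertex $v$, and leaves at least a third of each adjacent edge. It creates no acute angle. The angle at $v$ was not acute, so the new edge is at least as long as the part removed from $[v,v_1]$. Moreover,
$$p_{P'}(w)=t\,p_P(w')+A-h=t\,p_P(w')+r|z|\in K_0.$$
This proves the claim.

Enumerate $K_0^3\setminus\{0\}$ and apply the claim repeatedly, starting from the square. For each $w\in K_0^3$, the values $p_P(w)$ are eventually equal to some $p(w)\in K_0$. The function $p$ is sublinear over $K_0$ and satisfies
$$p(w)\le\xi_3w_3+|w_1-\xi_1w_3|+|w_2-\xi_2w_3|.\tag{4.2}$$
It is therefore Lipschitz, and it extends by continuity to a sublinear function $K^3\to K$.

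Suppose that $b\in K^3$ satisfies $b\cdot w\le p(w)$ for all $w$. By (4.2), the $b_i$ are at most finite, and
$$\sum_i\operatorname{st}(b_i)w_i\le\bar\xi_3w_3+|w_1-\bar\xi_1w_3|+|w_2-\bar\xi_2w_3|$$
for all $w\in\mathbb Q^3$, hence for all $w\in\mathbb R^3$. At $w=\pm(\bar\xi_1,\bar\xi_2,1)$ this yields
$$\operatorname{st}(b_1)\bar\xi_1+\operatorname{st}(b_2)\bar\xi_2+\operatorname{st}(b_3)=\bar\xi_3,$$
contrary to the choice of the $\bar\xi_i$. $\square$

We can now replace the tangent line criterion [12, Proposition 2.9] by one that needs no derivative and holds in every finite dimension.

**Corollary 4.4** (Fenchel–Moreau Theorem). *Let $K$ be non-separable and let $C\subset K^n$ be nonempty and convex. A function $f:C\to K$ is the pointwise supremum on $C$ of a family of affine functions if and only if it is convex and lower semicontinuous on $C$.*

*Proof.* Necessity is immediate. For sufficiency, pass to the affine hull of $C$. Then $C$ contains a full-dimensional simplex, so its interior $\Omega$ is a nonempty open convex set. Fix $z\in\Omega$. For $y\in C$ and $0<t\le1/2$, the point $y_t=(1-t)y+tz$ lies in $\Omega$.

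If $a$ is affine and $a\le f$ on $\Omega$, then $a(y_t)\le(1-t)f(y)+tf(z)$. Letting $t\to0$ shows that $a\le f$ on $C$.

Given $y$ and $\epsilon>0$, choose $t$ so small that $f(y_t)\ge f(y)-\epsilon$ and $t|f(y)-f(z)|\le\epsilon$. Theorem 4.1 gives an affine $a\le f$ with $a(y_t)\ge f(y_t)-\epsilon$. Then
$$(1-t)a(y)=a(y_t)-ta(z)\ge f(y)-2\epsilon-tf(z)\ge(1-t)f(y)-3\epsilon.$$
Hence $a(y)\ge f(y)-6\epsilon$. $\square$

**Corollary 4.5.** *Let $K$ be non-separable, and let $E$ be a normed space over $(K,\|\cdot\|)$ with a dense subspace of at most countable dimension. Then every norm-continuous convex function on a norm-open convex subset of $E$ is a pointwise supremum of continuous affine functions.*

*Proof.* Given $x_0$ and $\epsilon$, apply Theorem 4.1 on such a dense subspace, enlarged to contain $x_0$. The affine minorant obtained is bounded above near $x_0$, so its linear part is bounded on a ball. It therefore extends continuously to $E$, and it remains a minorant by density. $\square$

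## 5. CONVEX OPTIMIZATION

In this section, $X$ is a convex subset of a $K$-vector space of any dimension, and $f_0,\dots,f_m:X\to K$ are convex. For $b\in K^m$, let
$$\nu(b)=\inf\{f_0(x):x\in X,\ f_i(x)\le b_i\ \text{for }1\le i\le m\},$$
provided that this set is nonempty and has a greatest lower bound in $K$. A point is *feasible* if it satisfies the constraints for $b=0$.

**Theorem 5.1** (Duality and Optimality Conditions). *Let $K$ be non-separable, and suppose that $\nu(b)$ exists for all $b$ in a neighborhood of $0$. Then, for every $\epsilon>0$ in $K$, there are $y_1,\dots,y_m\ge0$ in $K$ such that*
$$f_0(x)+\sum_{i=1}^my_if_i(x)\ge\nu(0)-\epsilon\qquad\text{for all }x\in X.\tag{5.1}$$
*Consequently, a feasible point $x_0$ is a minimizer if and only if, for every $\epsilon>0$, there are nonnegative multipliers for which (5.1) holds with $f_0(x_0)$ in place of $\nu(0)$.*

*Proof.* Let $\Omega$ be an open cube centered at $0$ on which $\nu$ exists. Taking convex combinations of nearly optimal points shows that $\nu$ is convex on $\Omega$. Apply Theorem 3.8 to $\nu$ and the open set
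$$U=\{z:2z\in\Omega,\ \nu(2z)-2\nu(z)+\nu(0)<\epsilon\}.$$
Write the resulting functional as $\ell(u)=-\sum_iy_iu_i$. Since $\nu$ is nonincreasing in each variable, its slopes in the coordinate directions are nonpositive. Hence $y_i\ge0$.

Let $x\in X$ and $u=(f_1(x),\dots,f_m(x))$. By Theorem 3.8 and (2.1), there are $z\in U$ and $h\in(0,1/2)$ with $z+hu\in\Omega$ and
$$\ell(u)\le\frac{\nu(z+hu)-\nu(z)}h .$$
Now $z+hu=(1-2h)z+h(2z)+hu$. Combining $x$ with nearly optimal points for the right-hand sides $z$ and $2z$, we obtain
$$\nu(z+hu)\le(1-2h)\nu(z)+h\nu(2z)+hf_0(x).$$
Therefore
$$\ell(u)\le f_0(x)+\nu(2z)-2\nu(z)<f_0(x)-\nu(0)+\epsilon,$$
which is (5.1).

If $x_0$ is a minimizer, then $f_0(x_0)=\nu(0)$ and the stated condition follows. Conversely, that condition gives $f_0(x)\ge f_0(x_0)-\epsilon$ for every feasible $x$ and every $\epsilon>0$. $\square$

The last two examples show that $\epsilon$ cannot be omitted, and that it is not enough for $\nu(0)$ to exist.

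**Example 5.2.** Let $K=\mathcal R$ and $X=(-1,1)$. Put $f_0(x)=F(x)-2x$ and $f_1(x)=x$, where $F$ is the function of Example 2.3. Since $f_0$ is decreasing, $\nu(b)=f_0(b)$ exists and is attained for every $b\in(-1,1)$. An exact multiplier $y$ at $b$ would satisfy $f_0(x)+y(x-b)\ge f_0(b)$ on $X$, and would give a supporting line of $F$. So no $b\in(-1,1)$ admits an exact multiplier.

**Example 5.3.** In an ordered extension of $K$, take $\xi$ above every infinitely small element of $K$ and below every other positive element of $K$. On the convex cone
$$X=\{(s,t)\in K^2:s+\xi t\ge0\},$$
minimize $s$ subject to $t\le0$. The minimum is $0$, it is attained at the origin, and $(1,-1)$ is strictly feasible.

For any $y\in K$, choose $c\in K$ strictly between $y$ and $\xi$. If $y<\xi$, then $s+yt$ is negative at $(-c,1)\in X$. If $y>\xi$, it is negative at $(c,-1)\in X$. Since $X$ is a cone, every Lagrangian is unbounded below, and (5.1) fails for every $\epsilon$.
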